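# Sparse Recovery from a Cold Start by Local Quadratic Approximation of the Nonconvex Bridge Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bridge estimators with exponent $0<\zeta<1$ are commonly computed by local quadratic approximation, that is, by iteratively reweighted least squares. When variables outnumber observations, the recovery guarantees for this iteration have been local or conditional. We start it at zero and lower a smoothing floor geometrically. Under a sparse eigenvalue condition with any fixed condition number, and a spectral condition that the tuning parameter can always enforce, it converges linearly to every noiseless $s$-sparse vector and is stable under noise. For independent Gaussian designs with $p\gg n$, the optimal order $n\asymp s\log(p/s)$ suffices. On a fixed support, with $\log(p/s)$ large and at most $s$, the noiseless iteration needs no more observations than $\ell_1$ minimization to first order. It needs at most 22% as many when the nonzero coefficients are normal. For Gaussian designs and errors we also prove the oracle property of the computed estimator under a minimum signal condition. The null space property alone does not guarantee recovery.

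**Keywords:** High Dimensional Data, Partially Linear Additive Model, Variable Selection, Bridge Penalty, Local Quadratic Approximation, Iteratively Reweighted Least Squares

## 1. Introduction

Nonconvex penalties select variables with little bias, but their criteria have many local optima. A theorem about one favorable optimum helps in practice only if the algorithm finds it. The question is acute for the bridge penalty $\sum_j|\beta_j|^\zeta$ with $0<\zeta<1$, because the zero vector is a local optimum for every data set.

Xia and Zhang [1] use this penalty in the partially linear additive model

$$Y_i=\sum_jX_{ij}\beta_j^*+\sum_lg_l(Z_{il})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Their theory concerns a local optimum of a penalized modal criterion. Their computation uses the local quadratic approximation (LQA) of Fan and Li [2], started from an unpenalized fit that is assumed to be close to the optimum. No such fit is available when the variables outnumber the observations.

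In signal processing, LQA is known as FOCUSS [3] or iteratively reweighted least squares (IRLS). Chartrand and Yin [4] observed that IRLS with a gradually decreasing smoothing parameter recovers sparse vectors from fewer observations than $\ell_1$ minimization. Hunter and Li [5] analyzed a smoothed LQA as a majorization algorithm. Under a null space property, Daubechies et al. [6] proved global convergence for $\zeta=1$ and local superlinear convergence for $\zeta<1$. Kümmerle et al. [7] obtained a global linear rate for $\zeta=1$. The guarantee of Peng et al. [8] for $\zeta<1$ is again local, and those of Lai et al. [9] are local or depend on properties of the limit. Dai et al. [10] proved an oracle property for reweighted ridge regression with fewer variables than observations. Recent global convergence results for related algorithms, such as [11, 12], concern convergence of the sequence rather than recovery of the true vector.

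Other algorithms have recovery guarantees in high dimension. These include local linear approximation started from the Lasso [13], proximal path following [14], smoothed $\ell_0$ descent [15] and orthogonal matching pursuit [16]. Gains over $\ell_1$ minimization are known for reweighted basis pursuit [17] and for message passing [18]. To our knowledge, neither recovery from a cold start with $n\ll p$ nor a gain over $\ell_1$ minimization has been proved for LQA with $\zeta<1$.

This paper proves both, for the least squares loss and a geometric smoothing schedule. Least squares is the large bandwidth limit of the modal loss in [1]. The proofs show that LQA behaves like a greedy method with a short delay. The idea of counting false variables along the path comes from [14, 16].

## 2. Variable Selection Method

Expand each $g_l$ in a centered spline basis, as in [1], and divide (1) by $\sqrt n$. This gives

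$$y=A\beta^*+\xi,\tag{2}$$

where $\xi$ contains the errors and the spline approximation error. The columns of $A$ form $p$ blocks, one for each linear covariate and one for each additive component. We write $|\beta_j|$ for the Euclidean norm of block $j$, and $A_T$ for the columns in a set $T$ of blocks. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Fix $0<\zeta<1$, a ratio $0<q<1$, a stage length $M$ and a number $\lambda\ge0$. Stage $\ell=0,1,\dots$ consists of the steps $\ell M<t\le(\ell+1)M$ and uses the floor $\tau_\ell=q^\ell\tau_0$. Starting from $\beta^0=0$, put

$$w_j^t=\max\Big\{1,\frac{|\beta_j^{t-1}|}{\tau_\ell}\Big\}^{2-\zeta},\qquad \beta^t=W^tA^\top(AW^tA^\top+\lambda I)^{-1}y,\tag{3}$$

where $W^t$ is diagonal and equals $w_j^t$ on block $j$.

For $\lambda>0$, the vector $\beta^t$ minimizes $\|y-A\beta\|^2+\lambda\sum_j|\beta_j|^2/w_j^t$. This is the LQA step for the bridge criterion

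$$\|y-A\beta\|^2+\frac{2\lambda\tau_\ell^{2-\zeta}}{\zeta}\sum_j|\beta_j|^\zeta,$$

with small coefficients floored as in [7, 8]. For $\lambda=0$, it is the IRLS step for minimizing $\sum_j|\beta_j|^\zeta$ subject to $A\beta=y$. The estimator at step $t$ is

$$\hat\beta_j^t=\beta_j^t\,1\{|\beta_j^t|>\tau_\ell\}.\tag{4}$$

## 3. Convergence and Asymptotic Properties of Variable Selection

Let $\kappa\ge16$ be a scale and let $k\le p$. Denote

$$\theta_\ell=\kappa\tau_\ell,\qquad G_T=\kappa(A_{T^c}A_{T^c}^\top+\lambda I)^{-1},\qquad \nu_k=\max_{|T|=k}\|A_T^\top G_T\xi\|.$$

The theorems use the following conditions.

(B1) The vector $\beta^*$ has at most $s\ge1$ nonzero blocks, and $\theta_0\ge\max_j|\beta_j^*|$.

(B2) For a constant $c_0\ge2$ and all $|T|=k$, the eigenvalues of $A_T^\top A_T$ lie in $[1/c_0,c_0]$.

(B3) For all $|T|=k$, the matrix $G_T$ exists and its eigenvalues lie in $[1/c_0,c_0]$.

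(B4) The blocks are single columns, $p\ge n$, and the entries of $A$ are independent $N(0,1/n)$. Moreover $\kappa=\lambda+p/n$ and $M=\lceil C_0\log\log\kappa\rceil$.

**Remark 1** Condition (B2) is the sparse Riesz condition [19], and $c_0$ may be arbitrarily large. Condition (B3) holds for every design if $\kappa=\lambda\ge\max(16,\|A\|^2)$. For $\lambda=0$, it follows from (B2) when $AA^\top=\kappa I$ with $\kappa\ge2c_0$, as for subsampled orthogonal transforms. Condition (B4) replaces (B2) and (B3) in Theorems 2–4.

We begin with general designs.

**Theorem 1** Assume (B1)–(B3). There is $C=C(\zeta,q,c_0)$ such that the following hold if $M\ge C(\log\log\kappa)^2$ and $k\ge CMs$.

(i) At each step of each stage with $\theta_\ell^2\ge CM\nu_k^2/k$, the estimator has at most $k$ nonzero blocks and

$$\|\hat\beta^t-\beta^*\|\le C(\sqrt s\,\theta_\ell+\nu_k).$$

(ii) If $\xi=0$, then $\|\beta^t-\beta^*\|\le C\sqrt s\,\theta_0q^\ell$ at every step. In particular, $\beta^t\to\beta^*$.

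For Gaussian designs the factor $(\log\log\kappa)^2$ can be removed.

**Theorem 2** There are $C_0$ and $C$, depending only on $\zeta$ and $q$, with the following property. Assume (B4), $\kappa\ge C$ and

$$n\ge Cs\{\log(p/s)+\log\log\kappa\}.$$

With probability at least $1-3(s/p)^s$, simultaneously for all $\beta^*$ satisfying (B1) and all $\xi$,

$$\|\hat\beta^t-\beta^*\|\le C\sqrt s\,\theta_\ell\qquad\text{whenever }\theta_\ell\ge C\nu_{2s}/\sqrt s,$$

and $\beta^t\to\beta^*$ if $\xi=0$.

When $\lambda=0$, we have $\log\log\kappa\le\log(p/s)$, so the required sample size is of order $s\log(p/s)$.

To compare constants with $\ell_1$ minimization, define the effective sparsity

$$s_{\rm eff}=\sup_{x>0}\ x^{-2}\sum_j|\beta_j^*|^2\,1\{|\beta_j^*|\le x\}.$$

For a vector with $s$ nonzero entries, $1\le s_{\rm eff}\le s$. The upper bound is attained only when all nonzero magnitudes are equal. A similar signal to interference ratio appears in sequential detection [20].

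**Theorem 3** Fix $0<\gamma\le1$ and $\gamma'>\gamma$. There are $q<1$, $C_0$ and $C$, depending only on $\zeta,\gamma,\gamma'$, with the following property. Assume (B4), $\lambda=0$, $\xi=0$, and

$$C\le\log(p/s)\le s,\qquad n=\lceil2\gamma's\log(p/s)\rceil.$$

Fix a set $S$ of size $s$. With probability at least $1-Ce^{-s}$:

(i) $\beta^t\to\beta^*$ for every $\beta^*$ supported on $S$ that satisfies (B1) and $s_{\rm eff}\le\gamma s$;

(ii) if $\gamma'<1$, no $\beta^*$ with support equal to $S$ minimizes $\|\beta\|_1$ subject to $A\beta=A\beta^*$.

Part (ii) is the known threshold for $\ell_1$ minimization [21]. We include a short proof for this range of parameters.

The next result is the oracle property of the computed estimator.

**Theorem 4** There are $C_0,\dots,C_3$, depending only on $\zeta$ and $q$, with the following property. Assume (B1) and (B4) with $\lambda=p^{2/(1-\zeta)}$. Let $\xi\sim N(0,\sigma^2I/n)$ be independent of $A$, and let $\beta^*$ be nonrandom with support $S$ of size $s$. Put $\bar\theta=C_1\sigma\sqrt{\log p/n}$, and suppose

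$$n\ge C_2(s\log\log p+s_{\rm eff}\log p),\qquad \min_{j\in S}|\beta_j^*|\ge C_3\bar\theta,\qquad\theta_0\le\sigma e^p.$$

Use the schedule $\theta_\ell=\max(q^\ell\theta_0,\bar\theta)$ and stop after $\lceil2\log n\rceil+1$ stages at level $\bar\theta$. With probability tending to one as $n\to\infty$, the output has support $S$ and lies within $O(\sigma/n)$ of the least squares estimator on $S$.

By comparison, sign recovery by the Lasso needs about $2s\log(p-s)$ observations, whatever the magnitudes are [22].

Finally, the null space property, which suffices for $\zeta=1$ [6, 7], cannot replace (B2) and (B3).

**Theorem 5** Fix $\zeta$, $q$, $s\ge1$ and $\gamma>0$. There is a matrix $A$ of full row rank, with scalar blocks, such that:

(i) $\|v_T\|_1\le\gamma\|v_{T^c}\|_1$ whenever $Av=0$ and $|T|\le s$;

(ii) for $y=Ae_1$, $\lambda=0$, every $\tau_0\ge1$ and every $M\ge1$, we have $\beta_1^t\le1/2$ for all $t$.

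## 4. Estimation Algorithm and Parameter Selection

### 4.1. Estimation Algorithm

Step 1: Set $\beta^0=0$ and choose a large floor $\tau_0$. The first iterate is then a ridge or minimum norm fit.

Step 2: Apply (3) $M$ times, and then multiply the floor by $q$.

Step 3: Repeat Step 2 until $\theta_\ell$ reaches the noise level, and report (4).

Each step solves one $n\times n$ linear system. Reaching the level $\theta$ takes $O(M\log(e\theta_0/\theta))$ steps.

### 4.2. The Initial and Final Levels

Without noise, $\theta_0=\sqrt{c_0}\|y\|$ satisfies (B1), and the algorithm does not use $s$.

With noise, suppose that the errors are centered and sub-Gaussian with parameter $\sigma$, and are independent of each other and of the design. Let each block have at most $m$ columns, and let $\xi_0$ be the approximation part of $\xi$. Since $\|A_T^\top G_T\|$ is bounded, a union bound over $T$ gives

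$$\nu_k^2=O_p\Big(\frac{\sigma^2k\{m+\log(ep/k)\}}n+\|\xi_0\|^2\Big).$$

In Theorem 1, take $k\asymp Ms$ and stop at the last admissible stage. The squared error in model (1) is then bounded by this order, with $k\asymp s(\log\log\kappa)^2$. In Theorem 2 the same rule gives $\sigma^2s\log(p/s)/n$, which is the minimax rate [23].

## 5. Numerical Examples

These values are calculated from the definition of $s_{\rm eff}$; they are not simulation results. If the nonzero coefficients are independent copies of $B$, the Glivenko–Cantelli theorem gives

$$s_{\rm eff}/s\to\sup_{x>0}x^{-2}E[B^2;|B|\le x].$$

| Law of $B$ | Limit of $s_{\rm eff}/s$ |
|---|---|
| $\pm1$ | $1$ |
| Uniform on $[-1,1]$ | $1/3$ |
| Standard normal | $\max_xP(\chi_3^2\le x)/x\approx0.214$ |

For normal coefficients and large $p/s$, Theorem 3 therefore gives recovery from $0.44\,s\log(p/s)$ observations. In the same range, $\ell_1$ minimization fails with $1.99\,s\log(p/s)$ observations.

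## 6. Proof of Theorems

Put $a=2-\zeta>1$. Let $S$ be a set of $s$ blocks containing the support of $\beta^*$. The constant $C$ may change from line to line.

For $T\supset S$, write $\Sigma=A_T^\top G_TA_T$ and $\eta=A_T^\top G_T\xi$. The *reduced iteration* on $T$ starts at $b^0=0$ and computes its weights from $b^{t-1}$ as in (3). It takes $b^t$ to minimize

$$\tfrac12h^\top\Sigma h-\eta^\top h+\frac\kappa2\sum_{j\in T}\frac{|b_j|^2}{w_j^t},\qquad h=b-\beta_T^*.$$

Equivalently, with $h^t=b^t-\beta_T^*$,

$$\kappa b_j^t=w_j^tc_j^t,\qquad c^t=\eta-\Sigma h^t.\tag{5}$$

Say that block $j$ *enters* at step $t$ if $w_j^1=\dots=w_j^t=1<w_j^{t+1}$. In the reduced iteration, entry during stage $\ell$ implies

$$|c_j^t|>q\theta_\ell.\tag{6}$$

**Lemma 1** (i) If no block outside $T$ enters before step $t$ in (3), then for $1\le i\le t$,

$$\beta_T^i=b^i,\qquad\kappa\beta_{T^c}^i=A_{T^c}^\top G_T(\xi-A_Th^i).$$

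(ii) Suppose that, for every $T\supset S$ of size $k$, fewer than $k-s$ blocks of $T\setminus S$ enter by step $t$ in the reduced iteration. Then for one such $T$, the estimator $\hat\beta^t$ is supported in $T$ and

$$\|\hat\beta^t-\beta^*\|\le\|h^t\|+\sqrt s\,\tau_\ell.$$

If $\xi=0$, also $\|\beta^t-\beta^*\|^2\le(1+\|\Sigma\|/\kappa)\|h^t\|^2$.

*Proof.* (i) Write $\beta^i=W^iA^\top v$. The weights outside $T$ equal one, so (3) gives $A_T\beta_T^i+\kappa G_T^{-1}v=y$. Hence

$$\kappa\beta_j^i/w_j^i=A_j^\top G_T(y-A_T\beta_T^i)\quad\text{for every }j.$$

For $j\in T$ this is (5), and the claim follows by induction on $i$.

(ii) Suppose that in (3) the number of entered blocks outside $S$ first reaches or exceeds $k-s$ at a step $i\le t$. Form a set $T$ of size $k$ from $S$, all earlier entrants, and enough of the entrants at step $i$. By (i), all of $T\setminus S$ enters in the reduced iteration, a contradiction.

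Thus some $T\supset S$ of size $k$ contains all entrants up to step $t$, and hence the support of $\hat\beta^t$. Thresholding does not increase the error outside $S$, and it moves each block of $S$ by at most $\tau_\ell$. If $\xi=0$, then $A_{T^c}A_{T^c}^\top\preceq\kappa G_T^{-1}$ and (i) give $\|\beta_{T^c}^t\|^2\le (h^t)^\top\Sigma h^t/\kappa$. ∎

Define $\varphi(x)=\min\{x^2,x^{-2(1-\zeta)}\}$, with $\varphi(0)=0$, and

$$R_\ell^2=\|\eta\|^2+\theta_\ell^2\sum_j\varphi(|\beta_j^*|/\theta_\ell).$$

Because $\zeta<1$, the function $\varphi$ decays at both ends. For the geometric schedule, summing geometric series gives

$$\sum_{i\le\ell}R_i^2/\theta_i^2\le C(s+\|\eta\|^2/\theta_\ell^2).\tag{7}$$

### Proof of Theorem 1

Fix $T\supset S$ of size $k$. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ with $\Lambda=c_0^2$, and $\|\eta\|\le\nu_k$. In Steps 1–3 we work in one stage and omit $\ell$.

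*Step 1: descent.* Let $w(x)=\max(1,x/\tau)^a$ and

$$\rho(x)=\int_0^x\frac{\kappa u}{w(u)}\,du=\kappa\int_0^xu^{\zeta-1}\min(u,\tau)^a\,du.$$

The function $\rho$ is concave in $x^2$ and nondecreasing in $\tau$. The second integral, together with $|u^\zeta-1|\le|u-1|$, shows that

$$\rho(x)\le\frac{\kappa x^2}{\zeta w(x)},\qquad|\rho(x)-\rho(x_0)|\le\frac\theta\zeta\Big(\frac\tau{x_0}\Big)^{1-\zeta}|x-x_0|.\tag{8}$$

Let $J=\{j:|\beta_j^*|>16\Lambda\theta\}$, and put $g_j=\theta(\tau/|\beta_j^*|)^{1-\zeta}$ for $j\in J$. Then $\|g\|\le R$ and $\|\beta^*_{J^c}\|\le CR$. Define

$$V(b)=\tfrac12h^\top\Sigma h-\eta^\top h+\sum_{j\in T}\rho(|b_j|)-\sum_{j\in J}\rho(|\beta_j^*|),$$

$$U(b)=\|h\|^2+\sum_{j\in T\setminus J}\rho(|b_j|).$$

By (8), the terms of $V$ indexed by $J$ sum to at most $R\|h\|/\zeta$ in absolute value. Therefore

$$U/C-CR^2\le V\le C(U+R^2).\tag{9}$$

By concavity of $\rho$ in $x^2$, each step minimizes a quadratic majorant of $V$ that touches $V$ at $b^{t-1}$. Hence

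$$V(b^{t-1})-V(b^t)\ge\frac{\|b^t-b^{t-1}\|^2}{2\Lambda}+\frac\kappa2\sum_j\frac{|b_j^t-b_j^{t-1}|^2}{w_j^t}.\tag{10}$$

*Step 2: a large correlation forces movement.* Put $K=1+\lceil\log_a\log_2\kappa\rceil$. Consider steps $t-K+1,\dots,t$ of the stage, and denote

$$\Delta=V(b^{t-K})-V(b^t),\qquad D_j=\sum_{i=t-K+1}^t\big(|b_j^i-b_j^{i-1}|+|c_j^i-c_j^{i-1}|\big).$$

By (10) and the Cauchy–Schwarz inequality, $\|D\|^2\le CK\Delta$. We claim that

$$|c_j^t|\le2\theta+2D_j.\tag{11}$$

This is clear if $|c_j^i|<2\theta$ at one of these steps. Otherwise (5) gives $|b_j^i|\ge2\tau w_j^i$ at all of them. Then $w_j^{i+1}\ge(2w_j^i)^a$, so $w_j^t\ge2^{a^{K-1}}\ge\kappa$. Also $|b_j^t|\ge2\tau w_j^t\ge2|b_j^{t-1}|$. Consequently $|c_j^t|\le|b_j^t|\le2|b_j^t-b_j^{t-1}|$, which proves (11).

Now let $j\in J$. If $|h_j^t|+D_j\le|\beta_j^*|/2$, then $|b_j^{t-1}|\ge|\beta_j^*|/2$ and $|b_j^t|\le3|\beta_j^*|/2$. In that case (5) gives $|c_j^t|\le6g_j$. Otherwise $2\theta\le(|h_j^t|+D_j)/(4\Lambda)$, and we use (11). In both cases,

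$$|c_j^t|\le6g_j+3D_j+|h_j^t|/(4\Lambda),\qquad j\in J.\tag{12}$$

*Step 3: contraction.* Let $Q=\sum_{j\in T\setminus J}\kappa|b_j^t|^2/w_j^t$. With $h=h^t$ and $c=c^t$, equation (5) gives

$$h^\top\Sigma h+Q=\eta^\top h-\sum_{j\in J}c_j^\top h_j+\sum_{j\in T\setminus J}c_j^\top\beta_j^*.$$

By (12) and $\|c\|\le R+\Lambda\|h\|$, the right side is at most

$$\|h\|^2/(4\Lambda)+C(R+\|D\|)\|h\|+CR^2.$$

Hence $\|h^t\|^2+Q\le C(R^2+K\Delta)$. The first bound in (8), together with (10), gives $U(b^{t-1})\le C(\|h^t\|^2+Q+\Delta)$. By (9), for a constant $C'$,

$$V(b^t)\le V(b^{t-1})\le C'R^2+C'K\Delta.$$

Rearranging,

$$V(b^t)-C'R^2\le\frac{C'K}{1+C'K}\{V(b^{t-K})-C'R^2\}.$$

Apply this to successive groups of $K$ steps. If $M/K^2$ exceeds a large constant, then (9) and the monotonicity of $V$ yield

$$U_{\rm end}\le\tfrac12q^2U_{\rm start}+CR^2,\qquad\|h^t\|^2+\|c^t\|^2\le C(U_{\rm start}+R^2)\tag{13}$$

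for every step of the stage.

*Step 4: counting entrants.* At a change of stage, $\rho$ decreases and $J$ grows, so $U$ does not increase. Let $u_\ell$ be the value of $U_{\rm start}/\theta_\ell^2$ in stage $\ell$. Then $u_0\le s$ by (B1), and $u_{\ell+1}\le u_\ell/2+CR_\ell^2/\theta_\ell^2$. By (7),

$$\sum_{i\le\ell}(u_i+R_i^2/\theta_i^2)\le C(s+\nu_k^2/\theta_\ell^2).\tag{14}$$

By (6), at most $\|c^t\|^2/(q\theta_i)^2$ blocks enter at a step of stage $i$. So at most $CM(s+\nu_k^2/\theta_\ell^2)$ blocks enter by the end of stage $\ell$. This is less than $k-s$ when the constant in the theorem is large enough.

Finally, (13) and (14) give $\|h^t\|^2\le C(s\theta_\ell^2+\nu_k^2)$. Lemma 1(ii) proves both parts. ∎

### Two lemmas for Gaussian designs

From now on the blocks are scalar. Let $\|E\|_{(m)}$ be the Euclidean norm of the $m$ largest singular values of a matrix $E$. For any vectors $h^1,\dots,h^m$,

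$$\Big\{\sum_j\max_i(Eh^i)_j^2\Big\}^{1/2}\le\|E\|_{(m)}\max_i\|h^i\|.\tag{15}$$

Indeed, the left side equals $\sum_if_i^\top Eh^i$ for some vectors $f_i$ with disjoint supports and $\sum_i\|f_i\|^2=1$. The matrix $\sum_if_i(h^i)^\top$ has rank at most $m$ and Frobenius norm at most $\max_i\|h^i\|$. Von Neumann's trace inequality gives (15).

Put $E=\Sigma-I$. Equation (5) can be written as

$$b_j^t=\frac{w_j^t}{w_j^t+\kappa}z_j^t,\qquad z^t=b^t+c^t=\beta_T^*+\eta-Eh^t.\tag{16}$$

By (6), entry during stage $\ell$ implies $|z_j^t|>q\theta_\ell$. Let $H_\ell$ be the maximum of $\|h^t\|$ in stage $\ell$, with $H_{-1}=0$.

**Lemma 2** Let $0<\alpha\le1$, and let $C$ depend on $\zeta,q,\alpha$. Suppose that $\|E\|_{(M)}\le\delta\le\alpha q/16$, $\kappa\ge C$ and $M\ge C\log\log\kappa$. Allow any schedule with $q\le\theta_\ell/\theta_{\ell-1}\le1$. Denote

$$B_\ell^2=\sum_j|\beta_j^*|^2\,1\{|\beta_j^*|\le(1+2\alpha)\theta_\ell/q\}.$$

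Then for $\ell\ge1$, and under (B1) also for $\ell=0$,

$$H_\ell\le B_\ell+C\kappa^{\zeta-1}R_\ell+\frac4\alpha\{\|\eta\|+\delta\max(H_{\ell-1},H_\ell)\},\tag{17}$$

$$H_\ell\le CR_\ell+\tfrac q3H_{\ell-1}.\tag{18}$$

*Proof.* Fix a step $t$ of stage $\ell$. Let $P_j$ be the maximum of $|z_j^i-\beta_j^*|$ over $\max(0,t-M)<i\le t$. By (15) and (16),

$$\|P\|\le\|\eta\|+\delta\max(H_{\ell-1},H_\ell),\qquad|h_j^t|\le\frac\kappa{w_j^t+\kappa}|\beta_j^*|+P_j.$$

For a coordinate counted in $B_\ell$, use $|h_j^t|\le|\beta_j^*|+P_j$. Under (B1), this covers all coordinates when $\ell=0$. If $P_j>\alpha|\beta_j^*|/3$, use $|h_j^t|\le4P_j/\alpha$.

For any remaining coordinate, put $Z=(1-\alpha/3)q|\beta_j^*|/\theta_\ell\ge1+\alpha$. During the last $M$ steps, $|z_j^i|\ge Z\theta_\ell/q$ and the floor is at most $\tau_\ell/q$. Hence

$$w_j^{i+1}\ge\Big(\frac{Z\kappa w_j^i}{w_j^i+\kappa}\Big)^a.$$

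While $w_j^i\le\alpha\kappa/3$, the right side is at least $\{(1+\alpha/2)w_j^i\}^a$. So the weight exceeds $\alpha\kappa/3$ within $C\log\log\kappa$ steps. From the next step on, it is at least $(Z\alpha\kappa/4)^a$, which exceeds $\alpha\kappa/3$ for large $\kappa$. Therefore

$$|h_j^t|\le C\kappa^{\zeta-1}\theta_\ell(\theta_\ell/|\beta_j^*|)^{1-\zeta}+P_j.$$

The three cases give (17). Inequality (18) follows from $B_\ell\le CR_\ell$ and $4\delta/\alpha\le q/4$. ∎

For the geometric schedule under (B1), inequalities (7) and (18) imply

$$\sum_{i\le\ell}H_i^2/\theta_i^2\le C(s+\|\eta\|^2/\theta_\ell^2).\tag{19}$$

We use two standard facts [24]. A 1-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For $m_1\ge m_2$, the singular values of an $m_1\times m_2$ standard normal matrix lie within $\sqrt{m_2}+x$ of $\sqrt{m_1}$ with probability at least $1-2e^{-x^2/2}$.

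**Lemma 3** Let $A$ and $\kappa\ge C$ be as in (B4), and let $\mathcal T$ be a family of sets of size $k$. For an integer $m\ge1$ and a number $u\ge1$, suppose that

$$d=\{(mk+\log|\mathcal T|+u)/n\}^{1/2}\le1/C.$$

With probability at least $1-3e^{-u}$, we have $\|A\|\le C\sqrt{p/n}$ and, for all $T\in\mathcal T$,

$$\|A_T\|\le1+Cd,\qquad\|G_T-I\|\le C\kappa^{-1/2},\qquad\|\Sigma-I\|_{(m)}\le C(d+\sqrt{m/\kappa}).$$

*Proof.* Let $F(A_T)$ be the Euclidean norm of the $m$ largest values of $|\sigma_i(A_T)-1|$, where the $\sigma_i$ are singular values. By Mirsky's inequality, $F$ is 1-Lipschitz in the Frobenius norm. Its mean is at most $C\sqrt{mk/n}$. Concentration and a union bound give $F(A_T)\le Cd\le1$ for all $T\in\mathcal T$, outside an event of probability $e^{-u}$. In that case $\|A_T^\top A_T-I\|_{(m)}\le3F(A_T)$.

Outside an event of probability $2e^{-n}$, we also have $\|AA^\top-(p/n)I\|\le C\sqrt{p/n}$. Subtracting $A_TA_T^\top$ gives $\|G_T^{-1}-I\|\le C\kappa^{-1/2}$. The remaining bounds follow. ∎

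### Proof of Theorem 2

Apply Lemma 3 to all sets of size $2s$, with $m=M$ and $u=s\log(p/s)$. For a large enough constant in the theorem, $\|E\|_{(M)}\le\delta$ for all these sets, where $\delta$ is any prescribed small constant. Lemma 2 then applies with $\alpha=1$.

A coordinate outside $S$ that enters in stage $i$ has $|\eta_j-(Eh^t)_j|>q\theta_i$. By (15), there are at most $(\nu_{2s}+\delta H_i)^2/(q\theta_i)^2$ such coordinates. By (19), their total number through stage $\ell$ is at most

$$C(\delta^2s+\nu_{2s}^2/\theta_\ell^2)<s.$$

Inequality (19) also gives $H_\ell\le C\sqrt s\,\theta_\ell$. Lemma 1(ii) completes the proof. ∎

### Proof of Theorem 3

Put $L=\log(p/s)$. Here $o(1)$ refers to $L\to\infty$, uniformly in $s\ge L$. We have $\kappa\asymp e^L/L$ and $M=O(\log L)$.

(i) Choose $\alpha\le1$ and $q<1$ so that

$$(1+2\alpha)\sqrt{\gamma/\gamma'}<q^2.\tag{20}$$

Let $f=\lceil s/\sqrt L\rceil\le2s/\sqrt L$, and consider all $T\supset S$ of size $s+f$. For $m\ge1$,

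$$\log\binom pm\le mL+m\log(es/m)\le mL+s.\tag{21}$$

Lemma 3 with $m=1$ and $u=s$ therefore gives $\|E\|\le CL^{-1/4}$ and $\|A_S\|\le1+o(1)$. Thus $\|E\|_{(M)}\le\sqrt M\|E\|=o(1)$. By (19), $H_\ell\le C\sqrt s\,\theta_\ell$. Substituting this in (17) and using $s_{\rm eff}\le\gamma s$, we obtain

$$H_\ell\le\{(1+2\alpha)\sqrt\gamma/q+o(1)\}\sqrt s\,\theta_\ell.\tag{22}$$

Next let $F\subset S^c$ have size $m\le f$. Given $A_S$, the matrix $A_F^\top A_S$ has the law of $n^{-1/2}Z(A_S^\top A_S)^{1/2}$, where $Z$ is an $m\times s$ standard normal matrix. Use the singular value bound with $x^2=2\log\binom pm+2m+2s$. By (21) and a union bound, with probability at least $1-2e^{-s}$, all these sets satisfy

$$\|A_F^\top A_S\|\le\|A_S\|\frac{\sqrt{2mL}+C\sqrt s}{\sqrt n}\le(1+o(1))\sqrt{\frac m{\gamma's}}+\frac C{\sqrt L}.\tag{23}$$

Now let $F$ be the set of coordinates of $T\setminus S$ that enter at a step $t$ of stage $\ell$. By (16),

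$$\|h_{T\setminus S}^t\|\le\|z_{T\setminus S}^t\|\le\|E\|\|h^t\|.$$

Splitting $Eh^t$ into the contributions of $S$ and $T\setminus S$ gives

$$q\theta_\ell\sqrt{|F|}\le\|(Eh^t)_F\|\le\big(\|A_F^\top A_S\|+C\kappa^{-1/2}+\|E\|^2\big)H_\ell.$$

By (20) and (22), the first term of (23) contributes at most a fixed fraction, smaller than one, of the left side. The other terms are at most $CH_\ell/\sqrt L$. Hence $|F|\le CH_\ell^2/(L\theta_\ell^2)$.

By (19), the total number of entrants outside $S$ is at most $CMs/L$, which is less than $f$ for large $L$. Lemma 1(ii) and (22) give $\beta^t\to\beta^*$. The events used depend on $\beta^*$ only through $S$.

(ii) Fix a small $\omega>0$ and a unit vector $v$. The number of columns with $|A_j^\top v|\ge\sqrt{2(1-\omega)L/n}$ is binomial with mean at least $se^{\omega L}/(C\sqrt L)$. The ratio of this mean to $n$ tends to infinity. By the Chernoff bound, with probability at least $1-e^{-n}$ there are $n$ such columns for every point of an $\omega$-net of the sphere of size at most $(3/\omega)^n$.

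A union bound also shows that, with probability at least $1-2e^{-n}$, every set of $n$ columns has operator norm at most $C\sqrt L$, with $C$ absolute. Approximate any unit vector by a net point and take the root mean square over its $n$ columns. This gives

$$\|A^\top v\|_\infty\ge(\sqrt{1-\omega}-C\omega)\sqrt{2L/n}\,\|v\|\qquad\text{for all }v.$$

If $\beta^*$ with support $S$ were an $\ell_1$ minimizer, some $v$ would satisfy $A_S^\top v=\operatorname{sgn}\beta_S^*$ and $\|A^\top v\|_\infty\le1$. The first relation gives $\|v\|\ge(1-o(1))\sqrt s$. Hence $\sqrt{\gamma'}\ge\sqrt{1-\omega}-C\omega-o(1)$, which is false for small $\omega$ and large $L$. ∎

### Proof of Theorem 4

Take $T=S$. All bounds below hold with probability tending to one. Lemma 3 with $m=M$ and $u=\log p$ shows that Lemma 2 applies with $\alpha=1$. Also $\|\eta\|\le C\|\xi\|\le C\sigma$.

Each interval $(x/2,x]$ contains at most $4s_{\rm eff}$ of the magnitudes $|\beta_j^*|$. Summing over dyadic intervals above $\theta$ gives $\sum_j\varphi(|\beta_j^*|/\theta)\le Cs_{\rm eff}$ for every $\theta$. By (18),

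$$H_\ell\le C(\sqrt{s_{\rm eff}}\,\theta_\ell+\sigma).\tag{24}$$

Define $v^t=A_{S^c}^\top G_S(\xi-A_Sh^t)$ from the reduced iteration. Replace $A_{S^c}$ by $A_{S^c}O$, with $O$ orthogonal. This preserves the law of the data and leaves the reduced iteration unchanged, while $v^t$ becomes $O^\top v^t$. So the direction of $v^t$ is uniform in $\mathbb R^{p-s}$.

There are at most $p^2$ steps, and $\|v^t\|\le C\sqrt{p/n}\,(\sigma+H_\ell)$. Concentration on the sphere and a union bound give, at every step,

$$\|v^t\|_\infty\le C\sqrt{\log p/n}\,(\sigma+\sqrt{s_{\rm eff}}\,\theta_\ell)\le q\theta_\ell,$$

provided $C_1$ and $C_2$ are large. By induction and Lemma 1(i), no coordinate outside $S$ enters in (3), and $\beta_S^t=b^t$ throughout.

Put $b^o=\beta_S^*+\Sigma^{-1}\eta$. Given $A$, the vector $b^o-\beta_S^*$ is centered normal with covariance at most $C\sigma^2I/n$. Hence $\min_j|b_j^o|>3\bar\theta/q$ for large $C_3$.

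The reduced iteration is unchanged if $(\beta_S^*,\eta)$ is replaced by $(b^o,0)$. Let $H_\ell^o$ be the maximum of $\|b^t-b^o\|$ in stage $\ell$. By (24), $H_\ell^o\le C\sigma$ in the first stage at level $\bar\theta$. In the later stages, (17) applies to $b^o$ with $B_\ell=0$, and gives

$$H_\ell^o\le Cp^{-2}\sqrt s\,\bar\theta+\tfrac13H_{\ell-1}^o.$$

At the last step, therefore, $\|b^t-b^o\|\le C\sigma/n=o(\bar\theta)$. Every coordinate of $S$ survives (4). Finally, $b^o$ differs from the least squares estimator on $S$ by at most $C\|G_S-I\|\|\xi\|\le C\sigma/p$. ∎

### Proof of Theorem 5

Let $c=q(1-\zeta)/4$. Let $A$ be a $(p-1)\times p$ matrix whose kernel is spanned by

$$v=(1,c/2,c/3,\dots,c/p)^\top.$$

For $|T|\le s$ we have $\|v_T\|_1\le1+cs$, while $\|v\|_1\ge c\log p$. This proves (i) for large $p$.

Every solution of $A\beta=Ae_1$ has the form $e_1-(1-x)v$, with first coordinate $x$. Step (3) minimizes $\sum_j\beta_j^2/w_j^t$ on this line, so

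$$\beta_1^t=\frac{B}{1+B},\qquad B=w_1^t\sum_{j\ge2}v_j^2/w_j^t.$$

We show by induction that $0\le\beta_1^t\le\min(1/2,q\tau)$, where $\tau$ is the floor at step $t$. At $t=1$ all weights equal one, so $B\le c^2$ and the claim holds.

At a later step, the induction hypothesis gives $w_1^t=1$ and $|\beta_j^{t-1}|\ge v_j/2$ for $j\ge2$. Thus $B\le c^2\le1/2$, and

$$B\le\int_0^\infty\min\{(c/u)^2,(2\tau)^{2-\zeta}(c/u)^\zeta\}\,du=2c\tau\,\frac{2-\zeta}{1-\zeta}\le q\tau.$$

This completes the induction and proves (ii). ∎

## 7. Conclusion

With a geometrically decreasing floor, LQA for the nonconvex bridge penalty needs no initial estimator under conditions (B1)–(B3). For independent Gaussian designs it attains the optimal order of sample size. Under the conditions of Theorem 4, its output has the oracle property. In the sparse noiseless range of Theorem 3, it succeeds below the $\ell_1$ threshold whenever $s_{\rm eff}/s$ stays bounded away from one. This proves a gain of the kind reported in [4].

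The results concern the least squares loss and the weights (3). They do not cover the observation reweighting of the modal EM algorithm in [1] or the data-driven floor of [6]. We also have not shown that the constant in Theorem 3(i) is necessary.
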